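# The Price of Steady-State Recommendations in Friedkin–Johnsen Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-aware recommender systems are designed to steer opinions to the best equilibrium. We ask how much they lose against recommendations that keep changing. We consider Friedkin–Johnsen dynamics with extremity-biased clicks, a quadratic polarization penalty, and a recommendation weight common to all users. Performance is the long-run gain over a neutral feed, and $\tau$ denotes the memory of the opinion dynamics. We determine the order of the worst-case ratio between the best time-varying policy and the best steady state. It is $\Theta(\tau^2)$ on arbitrary directed networks, and $\Theta(\tau)$ if users give at least half of their social weight to themselves. If influence is symmetric, it is bounded by a large absolute constant, whatever the size, memory, prejudices and penalty weight. We also give conditions under which a steady state is exactly optimal.

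## I. Introduction

A recommender system that accounts for its effect on opinions must decide where to steer them. Chandrasekaran, De Pasquale, Belgioioso and Dörfler [1] choose an equilibrium. They use online feedback optimization to seek the constant recommendation that best trades clicks against polarization, and they adopt the steady-state viewpoint as a modelling premise [1, Remark 1]. However, their objective is nonconvex, and nothing forces a platform to settle. A feed could keep an opinion wave travelling through the network and collect clicks from the users it passes.

This raises a question that comes before any algorithm design: *how much of the achievable gain is available at steady state?* We show that the answer depends on whether influence is mutual.

### Related Work

**Recommender systems.** The click model used here comes from [2]. Stationary objectives are optimized in [1], [3]. The predictive controller of [4] plans over a horizon, but it has a convex cost and stabilizes a steady state. Mariano and Frasca [5] study an infinite-horizon problem that rewards engagement and penalizes polarization, including its indefinite regime. Their inputs are unconstrained, and they focus on stability and attainment. None of these works bounds the gain from remaining out of equilibrium.

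**Periodic operation.** The frequency test of [6] detects whether small oscillations improve on an equilibrium. Dissipativity characterizes optimal steady-state operation under controllability conditions [7], [8], and constant inputs are optimal for certain positive systems [9]. These results decide whether a gap exists. We bound its size globally and uniformly over networks with bounded inputs. We know of no earlier bound of this kind for recommender systems.

### Contributions

Under Assumptions 1–2 below, we obtain three results.

1. On symmetric networks, the best steady state achieves a fixed fraction of the gain of any policy. The proof uses a dimension-free interpolation inequality and a nonlinear projection onto the equilibria.
2. On directed networks, we prove upper and lower bounds of matching order (Table I). Already on a directed ring, the gain per user can vanish at steady state and remain bounded away from zero along a wave.
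3. A steady state is exactly optimal for pure engagement maximization on every network, and for every penalty weight on weakly coupled symmetric networks.

**Table I.** Worst-case ratio of time-varying to steady-state gain.

| Networks | Lower bound | Upper bound |
|---|---|---|
| Symmetric | $1.015$ for $\tau\ge10$ | absolute constant, below $10^{15}$ |
| Self-confident | $(1/8-o(1))\,\tau$ | $2\tau-1$ |
| Arbitrary | $\tau^2/60$ for $\tau\ge6$ | $(2\tau-1)^2$ |

### Outline

Section II states the problem. Section III gives the upper bounds, Section IV constructs the lower bounds, and Section V concludes. The proofs of the upper bounds are in the Appendix.

### Notations and Preliminaries

For $N$-periodic signals in $\mathbb R^n$, we write

$$\langle u,z\rangle=\frac1N\sum_{k=0}^{N-1}(u^k)^\top z^k,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_1=\frac1N\sum_{k,i}|u_i^k|.$$

The time average is $\bar u$, and $\|u\|_\infty=\max_{k,i}|u_i^k|$. Vectors are identified with constant signals, and $n\times n$ matrices act at each time separately. The time shift is $(Uu)^k=u^{k+1}$, and $\Delta=I-U^{-1}$. For operators, $\|\cdot\|_\infty$ is the induced norm. A nonnegative matrix is *doubly substochastic* if its row and column sums are at most one.

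## II. Problem Setup

### A. Social Network Modelling

As in [1, Example 1], the opinions $x^k\in[-1,1]^n$ respond to recommended positions $p^k\in[-1,1]^n$ through

$$x^{k+1}=Wx^k+\Gamma_pp^k+\Gamma_dd,\qquad W=(I-\Gamma_p-\Gamma_d)A. \tag{1}$$

Here $A$ is row-stochastic, $d\in[-1,1]^n$ collects the prejudices, and $\Gamma_p,\Gamma_d$ are positive diagonal matrices with $\Gamma_p+\Gamma_d\preceq I$. We fix $\lambda\in(0,1)$ with $\|W\|_\infty\le\lambda$, and call $\tau=1/(1-\lambda)$ the *memory*. With $L=I-W$, the steady-state map is $h(p,d)=L^{-1}(\Gamma_pp+\Gamma_dd)$.

**Assumption 1 (Clicks and polarization).** User $i$ clicks with probability $\frac12+\frac12x_ip_i$, and polarization is measured by $\|x\|^2$. Thus, for a weight $\gamma\ge0$, the cost is

$$\varphi(p,x)=-\tfrac n2-\tfrac12x^\top p+\gamma\|x\|^2 .$$

This is the cost of [1], with the clicks of its Example 2 and with $\epsilon_1=\epsilon_2=0$.

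**Assumption 2 (Common recommendation weight).** $\Gamma_p=\mu I$ for some $\mu>0$. We set $\kappa=2\gamma\mu$.

**Definition 1 (Network classes).** A network is *symmetric* if $W=W^\top$. It is *self-confident* if $A_{ii}\ge\frac12$ for all $i$.

Symmetry concerns the weights as well as the edges. It holds, for example, when $W=I-\Gamma_p-\Gamma_d-\mathcal L$ for an undirected weighted Laplacian $\mathcal L$.

### B. Problem Formulation

Let $b=h(0,d)$ be the opinions under a neutral feed, and let $J(p,x)=\varphi(0,b)-\varphi(p,x)$ be the gain over that feed. Define

$$V_{\rm ss}=\max_{p\in[-1,1]^n}J(p,h(p,d)),\qquad V_{\rm dyn}=\sup_{(p^k)}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}J(p^k,x^k).$$

The supremum is over all admissible input sequences, so it also bounds every feedback or randomized policy. Polarization is charged at every instant. We have $0\le V_{\rm ss}\le V_{\rm dyn}$, and a recommender whose positions converge earns at most $V_{\rm ss}$.

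**Problem 1.** For a class of networks with memory $\tau$, find the least $\mathcal R$ such that $V_{\rm dyn}\le\mathcal R V_{\rm ss}$ for all $n$, $\mu$, $\gamma$ and $d$.

## III. Performance of Steady-State Recommendations

Assumption 1 is in force throughout.

### A. Reduction to Periodic Signals

For periodic signals $p$ and $z$, define

$$G(p)=\langle\xi,p\rangle-\kappa\|\xi\|^2\ \text{ with }\ \xi=(U-W)^{-1}p,\qquad F(z)=\langle z,(L-\kappa I)z\rangle .$$

**Lemma 1 (Periodic reduction).** $V_{\rm dyn}$ is the supremum, over periodic $p$ with $\|p\|_\infty\le1$, of the mean gain along the periodic response. Under Assumption 2, this mean equals $\frac\mu2\big(G(p)+c^\top\bar p\big)$, where $c=\mu^{-1}(b-2\kappa L^{-\top}b)$.

*Proof.* See Appendix A.

For constant $q$, we have $G(q)=F(L^{-1}q)$. Let $v$ be the maximum of $G(q)$ over $q\in[-1,1]^n$. Since $G$ is even,

$$v_c:=\tfrac2\mu V_{\rm ss}=\max_{q\in[-1,1]^n}\big(G(q)+|c^\top q|\big)\ge v\ge0. \tag{2}$$

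Applying the definition of $v$ at each time gives, for every periodic $z$,

$$F(z)\le\|Lz\|_\infty^2\,v. \tag{3}$$

### B. Exact Optimality

**Theorem 1 (No gap).** $V_{\rm dyn}=V_{\rm ss}$ in each of the following cases.

(i) $\gamma=0$, for any network and any $\Gamma_p$.

(ii) Assumption 2 holds, the network is symmetric, and

$$(1-\kappa)^2\ge\lambda^2-\frac{(1-\lambda^2)^2}{2(1+\lambda^2)}. \tag{4}$$

Condition (4) holds for every $\gamma$ when $\lambda^2\le\sqrt5-2$, in particular when $\lambda\le0.48$.

*Proof.* See Appendix B.

Thus a platform that only maximizes clicks has no reason to oscillate. Any advantage of oscillation comes from the polarization penalty.

### C. Symmetric Networks

Outside (4), oscillation can help even with two users (Section IV-A). To bound the advantage, we convert oscillating opinion profiles into equilibria. A snapshot $\xi^k$ need not be an admissible equilibrium, since the input $L\xi^k$ that would hold it can be large. Rescaling the snapshot loses a factor that depends on $\tau$, so we project it instead.

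Let $\mathcal E(z)=\langle z,Lz\rangle$, and let $K=L+\Delta$ be the implicit-Euler counterpart of $U-W$.

**Lemma 2 (Interpolation).** Let $W$ be symmetric. If periodic signals $\zeta,z$ satisfy $\|K\zeta\|_\infty\le1$ and $\|Lz\|_\infty\le1$, then

$$\mathcal E(\zeta-z)\le192\,\|\zeta-z\|_1 .$$

*Proof.* See Appendix C.

This is an endpoint Gagliardo–Nirenberg-type estimate, and its proof is in the spirit of Ledoux's semigroup and truncation method [10]. The feature we need is that $\zeta$ and $z$ are controlled by different operators.

**Lemma 3 (Projection onto equilibria).** Let $W$ be symmetric and $B=193^2$. Every periodic $\zeta$ satisfies

$$\mathcal E(\zeta)-2B\kappa\|\zeta\|^2\le B\,\|K\zeta\|_\infty^2\,v .$$

*Proof.* See Appendix D.

The projection is a minimizer of the kind used in real interpolation [11]. Lemma 3 multiplies the penalty weight by $2B$, so it does not yet compare two solutions of the same problem. A spectral splitting removes this defect.

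**Theorem 2 (Symmetric networks).** There is an absolute constant $C<10^{15}$ such that, under Assumptions 1–2, every symmetric network satisfies

$$V_{\rm dyn}\le C\,V_{\rm ss}.$$

*Proof.* See Appendix E.

The constant is not optimized, and for moderate $\tau$ the next theorem gives a smaller number. The content of Theorem 2 is that no choice of size, topology, memory, prejudices or penalty weight makes the ratio diverge.

### D. Directed Networks

**Theorem 3 (Directed networks).** Under Assumptions 1–2, every network satisfies $V_{\rm dyn}\le(2\tau-1)^2V_{\rm ss}$. Every self-confident network satisfies $V_{\rm dyn}\le(2\tau-1)V_{\rm ss}$.

*Proof.* See Appendix F.

## IV. Case Studies

The following instances establish the lower bounds in Table I. Below, $S$ is the cyclic shift $(Sz)_i=z_{i+1}$.

### A. Two Mutually Influencing Users

Take

$$W=\begin{pmatrix}0.85&0.05\\0.05&0.85\end{pmatrix},\quad \Gamma_p=0.06I,\quad\Gamma_d=0.04I,\quad\gamma=1,\quad d=-\tfrac37\mathbf 1 .$$

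Then $\tau=10$, $\kappa=0.12$, $c=(4,4)^\top$, and $L$ has eigenvalues $0.1$ and $0.2$. For constant inputs,

$$G(q)+c^\top q=4-4(1-q_1)(1-q_2),$$

so $v_c=4$. Now apply $p^k=(\cos(\pi k/30),1)^\top$ and set $\delta=1-\cos(\pi/30)$. Formula (5) of Appendix A gives

$$G(p)+c^\top\bar p=4+\frac14\left(\frac{0.08-\delta}{0.04+1.6\delta}-\frac{0.02+\delta}{0.01+1.8\delta}\right)>4.06 .$$

Hence $V_{\rm dyn}>1.015\,V_{\rm ss}$, and the constant in Theorem 2 cannot be one.

### B. A Wave on a Directed Ring

**Theorem 4 (Ring).** Let $A=(I+S)/2$, $\Gamma_p=\Gamma_d=I/(2\tau)$, $d=0$, $\gamma=1$ and $n=\lceil\pi\sqrt{\tau/2}\,\rceil$. As $\tau\to\infty$,

$$\frac{V_{\rm ss}}n\le\frac1{4\tau},\qquad \frac{V_{\rm dyn}}n\ge\frac1{32}-o(1).$$

*Proof.* Here $c=0$, $\kappa=1-\lambda$ and $L=\kappa I+\lambda M$, where $M=(I-S)/2$. Since $z^\top Mz=\|Mz\|^2$ and $2\kappa+\lambda\ge1$,

$$\|Lz\|^2=\kappa^2\|z\|^2+\lambda(2\kappa+\lambda)\|Mz\|^2\ge\lambda\|Mz\|^2=F(z).$$

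Thus $v\le n$ and $V_{\rm ss}\le n/(4\tau)$.

Set $\theta=\pi/n$, $\nu=1-\lambda\cos\theta$ and $\xi_i^k=\nu^{-1}\cos(\theta(2i+k))$. Then $A\xi=(\cos\theta)U\xi$. Hence $\xi$ is the response to $p=\nu U\xi$, which is admissible, and

$$G(p)=n\,\frac{\nu\cos\theta-\kappa}{2\nu^2}.$$

As $\tau\to\infty$, we have $\tau\nu\to2$, so $G(p)\sim n\tau/8$. Multiplying by $\mu/2=1/(4\tau)$ completes the proof. ∎

When $d=0$ and $\gamma=1$, no policy on any network gains more than $\max_y(|y|/2-y^2)=1/16$ per user. In the limit, the wave obtains half of this ceiling, while every equilibrium obtains a vanishing fraction. The ring is self-confident and doubly stochastic, so equal in- and out-weights cannot replace symmetry in Theorem 2.

The effect is visible in small networks. For $n=15$ and $\Gamma_p=\Gamma_d=0.01I$, the same formulas give $V_{\rm dyn}>5.9\,V_{\rm ss}$.

### C. Influencers with Many Followers

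**Theorem 5 (Influencers).** For every $\tau\ge6$, there is an instance satisfying Assumptions 1–2, with $d=0$, $\gamma=2\tau$ and $O(\tau^2)$ users, for which $V_{\rm dyn}>0$ and $V_{\rm dyn}\ge\tau^2V_{\rm ss}/60$.

*Proof.* Let $m=\lceil48\tau^2\rceil$ and $\eta=\sqrt{12/m}\le1/(2\tau)$. Write $z=(u,f_1,\dots,f_m)$ with blocks in $\mathbb R^4$, and let $W$ act by

$$u\mapsto\lambda Su,\qquad f_j\mapsto\tfrac34S^2f_j+\eta u .$$

All row sums are at most $\lambda$. Take $\mu=1/(2\tau)$ and let $\Gamma_d$ complete the rows, so that $\kappa=2$ and $c=0$.

*Steady states.* Put $T=I+\frac34S^2$. This matrix is symmetric, with $T\succeq I/4$ and $T\mathbf 1=\frac74\mathbf 1$. Maximizing over the $f_j$ gives

$$F(z)=-z^\top(I+W)z\le-u^\top(I+\lambda S)u+3u^\top T^{-1}u .$$

Split $u=u_\parallel+u_\perp$ along $\mathbf 1$ and its orthogonal complement. Then

$$F(z)\le\big(\tfrac{12}7-1-\lambda\big)\|u_\parallel\|^2+12\|u_\perp\|^2\le12\|u_\perp\|^2 .$$

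On $\mathbf 1^\perp$, the normal matrix $I-\lambda S$ has eigenvalues of modulus at least one. Thus $\|Lz\|_\infty\le1$ implies $\|u_\perp\|\le2$, and $v\le48$.

*Oscillation.* Let $\xi$ have blocks $u_i^k=\tau\cos(\pi(i+k)/2)$ and $f_j=-\frac25\eta u$. Then $Uu=Su$, $S^2u=-u$, $\langle u,Su\rangle=0$ and $\|u\|^2=2\tau^2$. The input $p=(U-W)\xi$ has first block $Su/\tau$ and remaining blocks $-\eta(\frac25Su+\frac{13}{10}u)$, so it is admissible. Finally,

$$G(p)=\big(\tfrac15m\eta^2-2\big)\|u\|^2=\tfrac45\tau^2 .\qquad∎$$

## V. Conclusion

For extremity-biased clicks, quadratic polarization and a common recommendation weight, the worst-case price of steady-state operation has order $1$ on symmetric networks, $\tau$ on self-confident networks and $\tau^2$ in general. The steady-state target of [1] therefore carries a uniform guarantee when influence is symmetric. When influence is directed, it can miss almost all of the achievable gain, even if the model is known and the steady-state problem is solved exactly.

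The best symmetric constant remains unknown, and our bounds on it are far apart. We have not treated unequal recommendation weights when $\gamma>0$, the dead-zone penalty of [1], or its second click model. Learning a profitable cycle from clicks is also left open.

## Appendix

### A. Proof of Lemma 1 and a Spectral Formula

Two trajectories of (1) with the same input differ by at most $2\lambda^k$ in $\|\cdot\|_\infty$, and $J$ is Lipschitz on the cube. Take the first $N$ inputs of any sequence and repeat them periodically. The total gain over these $N$ steps differs from the gain over one period of the periodic response by an amount bounded independently of $N$. Conversely, every trajectory under a periodic input converges to the periodic response. This proves the first claim.

Under Assumption 2, the periodic response is $x=b+\mu\xi$, with $\bar\xi=L^{-1}\bar p$. Expanding $J$ gives the second claim. ∎

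If $W$ is symmetric, then $L$ and $U$ have a joint orthonormal eigenbasis over $\mathbb C$, with eigenvalues $\ell\in[1-\lambda,1+\lambda]$ and $e^{\mathrm i\omega}$. Let $\hat p$ denote coordinates in this basis, and put $\delta=1-\cos\omega\in[0,2]$. Since $G(p)=\langle\xi,(U-W-\kappa I)\xi\rangle$,

$$G(p)=\sum\Pi(\ell,\delta)|\hat p|^2,\qquad\Pi(\ell,\delta)=\frac{\ell-\kappa-\delta}{\ell^2+2(1-\ell)\delta}. \tag{5}$$

The denominator equals $|e^{\mathrm i\omega}-1+\ell|^2$ and is positive.

We also use the following facts for $\alpha>0$ and $s\ge0$. The first two follow from Neumann series, and the third is a direct computation.

$$\|(\alpha I+L)^{-1}\|_\infty\le\frac1\alpha,\qquad\|(\alpha I+s\Delta)^{-1}\|_\infty\le\frac1\alpha,\qquad|\alpha+s(1-e^{-\mathrm i\omega})|^2=\alpha^2+2s(\alpha+s)\delta. \tag{6}$$

### B. Proof of Theorem 1

(i) For $\gamma=0$, the mean gain of a periodic input is

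$$\frac12b^\top\bar p+\frac12\sum_{t\ge0}\sum_{i,j}(W^t\Gamma_p)_{ij}\,\frac1N\sum_kp_i^kp_j^{k-t-1}.$$

For each user, sort the $N$ inputs as $q_i^0\le\dots\le q_i^{N-1}$. The rearrangement inequality bounds the innermost sum by $\sum_kq_i^kq_j^k$. All coefficients are nonnegative and $\sum_tW^t=L^{-1}$. Hence the mean gain is at most $\frac1N\sum_kJ(q^k,h(q^k,d))\le V_{\rm ss}$.

(ii) Put $\ell_\pm=1\pm\lambda$ and $\sigma(\ell)=2(1-\ell)/\ell^2$, which decreases on $(0,2)$. We first find $t\ge0$ such that

$$(\ell-\kappa)(t-\sigma(\ell))\le1\qquad\text{for all }\ell\in[\ell_-,\ell_+]. \tag{7}$$

If $\kappa\ge\ell_+$, take $t=\sigma(\ell_-)$. Otherwise take $t=\sigma(\ell_+)+1/(\ell_+-\kappa)$, which is at least $(1-\lambda)/(1+\lambda)^2$. Then (7) is immediate for $\ell\ge\kappa$. If $\ell_-\le\ell<\kappa$, condition (4) gives

$$\sigma(\ell_-)-\sigma(\ell_+)=\frac{4\lambda(1+\lambda^2)}{(1-\lambda^2)^2}\le\frac{2\lambda}{\lambda^2-(1-\kappa)^2}=\frac1{\kappa-\ell_-}+\frac1{\ell_+-\kappa}.$$

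Thus $\sigma(\ell)-t\le1/(\kappa-\ell)$, which is (7).

Next,

$$\Pi(\ell,\delta)\le\frac{\ell-\kappa}{\ell^2(1+t\delta)},$$

because clearing denominators leaves $\delta\ell^2[1+t\delta-(\ell-\kappa)(t-\sigma(\ell))]\ge0$.

Choose $s\ge0$ with $2s(1+s)=t$, and set $q=(I+s\Delta)^{-1}p$. Then $\bar q=\bar p$. By (5) and (6), $\|q\|_\infty\le1$ and $G(p)\le F(L^{-1}q)$. Therefore

$$G(p)+c^\top\bar p\le\frac1N\sum_k\big(G(q^k)+c^\top q^k\big)\le v_c,$$

where each $q^k$ is regarded as a constant input.

Finally, the right side of (4) is nonpositive exactly when $\lambda^4+4\lambda^2\le1$. ∎

### C. Proof of Lemma 2

*Step 1: a truncated square function.* Let $(P_t)_{t\ge0}$ be a continuous semigroup of doubly substochastic matrices on the index set $\{1,\dots,n\}\times\mathbb Z_N$. We claim that, with entrywise minimum,

$$\int_0^\infty\big\|\min(|P_t\psi|,4t)\big\|^2\,\frac{dt}{t^2}\le8\|\psi\|_1. \tag{8}$$

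Consider the Huber function

$$\vartheta_r(y)=\begin{cases}y^2/r,&|y|\le r,\\2|y|-r,&|y|>r.\end{cases}$$

It is continuously differentiable in $(r,y)$ for $r>0$ and convex in $y$. It satisfies

$$0\le\vartheta_r(y)\le2|y|,\qquad\partial_r\vartheta_r(y)=-\min(|y|,r)^2/r^2 .$$

By Jensen's inequality, $\|\vartheta_r(P_sf)\|_1\le\|\vartheta_r(f)\|_1$ for every $f$. Hence $\Theta(t)=\|\vartheta_{4t}(P_t\psi)\|_1$ satisfies

$$\Theta'(t)\le-\frac1{4t^2}\big\|\min(|P_t\psi|,4t)\big\|^2 .$$

Integrating and using $0\le\Theta\le2\|\psi\|_1$ proves (8).

*Step 2: upper estimate.* Put $\psi=\zeta-z$ and

$$Q_t=(I-e^{-tL})(I-e^{-tK}).$$

The operators $L$ and $K$ commute, and their semigroups are doubly substochastic. Since $(I-e^{-tK})\zeta=\int_0^te^{-sK}K\zeta\,ds$, this signal has sup norm at most $t$. The same holds for $(I-e^{-tL})z$. Each factor of $Q_t$ has induced norm at most two, so $\|Q_t\psi\|_\infty\le4t$.

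Also, $Q_t$ is a signed sum of the four semigroups $I$, $e^{-tL}$, $e^{-tK}$ and $e^{-t(L+K)}$. Calling them $P_t^{(j)}$, we obtain

$$|Q_t\psi|\le\sum_{j=1}^4\min\big(|P_t^{(j)}\psi|,4t\big).$$

Cauchy–Schwarz and (8) give

$$\int_0^\infty\|Q_t\psi\|^2\,\frac{dt}{t^2}\le128\|\psi\|_1 .$$

*Step 3: lower estimate.* In the joint eigenbasis, $K$ has eigenvalue $\ell+1-e^{-\mathrm i\omega}$, whose real part is at least $\ell$. The corresponding eigenvalue of $Q_t$ therefore has modulus at least $(1-e^{-t\ell})^2$. Since

$$\int_0^\infty(1-e^{-t\ell})^4\,\frac{dt}{t^2}=(20\ln2-12\ln3)\,\ell\ge\tfrac23\ell,$$

the integral in Step 2 is at least $\frac23\mathcal E(\psi)$. Hence $\mathcal E(\psi)\le192\|\psi\|_1$. ∎

### D. Proof of Lemma 3

By homogeneity, assume $\|K\zeta\|_\infty\le1$. At each time, let

$$z^k=\arg\min_{y\in\mathbb R^n}\ \tfrac12y^\top Ly+\|y-\zeta^k\|_1 .$$

Write $q=Lz$ and $\psi=\zeta-z$. The optimality conditions give $|q_i^k|\le1$, with $q_i^k=\operatorname{sign}\psi_i^k$ whenever $\psi_i^k\ne0$.

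*Energy.* By Lemma 2 and Cauchy–Schwarz for the form $\mathcal E$,

$$\mathcal E(\psi)\le192\|\psi\|_1=192\langle Lz,\psi\rangle\le192\sqrt{\mathcal E(z)\mathcal E(\psi)} .$$

The triangle inequality yields $\mathcal E(\zeta)\le193^2\mathcal E(z)$.

*Polarization.* Fix a time and $s>0$, and let $\Omega=\{i:z_i>s\}$. By symmetry of $W$,

$$\sum_{i\in\Omega}q_i=\sum_{i\in\Omega}\Big(1-\sum_jW_{ij}\Big)z_i+\sum_{i\in\Omega,\,j\notin\Omega}W_{ij}(z_i-z_j)\ge0 .$$

Each $i\in\Omega$ with $\zeta_i\le s$ contributes $-1$, and every other index contributes at most $1$. Therefore $|\Omega|\le2|\{i:\zeta_i>s\}|$. The same argument applies to $-z$ and $-\zeta$. Integrating against $2s\,ds$ gives $\|z\|^2\le2\|\zeta\|^2$.

Finally, (3) gives $\mathcal E(z)\le v+\kappa\|z\|^2$. Thus $\mathcal E(\zeta)\le B(v+2\kappa\|\zeta\|^2)$. ∎

### E. Proof of Theorem 2

Theorem 1(ii) covers $\kappa=0$ and $\kappa\ge2$. Assume $0<\kappa<2$, and let $p$ be periodic with $\|p\|_\infty\le1$.

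*Step 1: spectral splitting.* Put $D(\ell)=\ell^2+(2-\ell)\delta$. Then

$$\Pi(\ell,\delta)\le\frac{\ell-\kappa}{D(\ell)},$$

since clearing denominators leaves $\delta[\kappa\ell+(2-\ell)\delta]\ge0$. Set $a=772$, so that $a^2=16B$, and define

$$\rho(\ell)=\frac{(1+a)^2\kappa\ell}{(\ell+a\kappa)^2},\qquad\chi(\ell)=\frac{\ell-\kappa}{\ell+a\kappa}.$$

Direct expansion gives $1-\rho=(\ell-\kappa)(\ell-a^2\kappa)/(\ell+a\kappa)^2$. Hence

$$(\ell-\kappa)(1-\rho^2)=\chi^2(\ell-a^2\kappa)(1+\rho)\le\chi^2(2\ell-a^2\kappa).$$

The inequality uses $\rho\ge0$ when $\ell\le a^2\kappa$, and $\rho\le1$ otherwise. By (5), $G(p)\le G_1+G_2$, where

$$G_1=\sum\frac{(\ell-\kappa)\rho^2}{D(\ell)}|\hat p|^2,\qquad G_2=\sum\frac{\chi^2(2\ell-a^2\kappa)}{D(\ell)}|\hat p|^2 .$$

*Step 2: the first term.* The derivative of $(1+\ell)D(\ell)$ is $3\ell^2+2\ell+\delta(1-2\ell)$. It is affine in $\delta$ and nonnegative at $\delta=0$ and $\delta=2$. Thus $(1+\ell)^2D(\ell)$ increases on $(0,2)$. Considering both signs of $\ell-\kappa$, we get

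$$\frac{\ell-\kappa}{D(\ell)}\le\frac{(\ell-\kappa)(1+\ell)^2}{(1+\kappa)^2D(\kappa)}.$$

Choose $s\ge0$ with $2s(\kappa+s)=2-\kappa$. By (6), $G_1\le F(z)$ for

$$z=\frac{I+L}{1+\kappa}\,\rho(L)\,(\kappa I+s\Delta)^{-1}p .$$

Now

$$Lz=(1+a)^2\,\frac{I+L}{1+\kappa}\,\big[L(L+a\kappa I)^{-1}\big]^2\,\kappa(\kappa I+s\Delta)^{-1}p .$$

We have $\|I+L\|_\infty\le3$, and (6) gives $\|L(L+a\kappa I)^{-1}\|_\infty\le2$. Hence $\|Lz\|_\infty\le12(1+a)^2$. By (3),

$$G_1\le144(1+a)^4v .$$

*Step 3: the second term.* The squared modulus of the eigenvalue of $K$ is $D_K=\ell^2+2(1+\ell)\delta$. We have $D\le D_K\le4D$, because $4D-D_K=3[\ell^2+2(1-\ell)\delta]\ge0$. Consequently,

$$\frac{2\ell-a^2\kappa}{D}\le\frac{8(\ell-2B\kappa)}{D_K}.$$

Set $\zeta=K^{-1}\chi(L)p$. Since $\chi(L)=I-(1+a)\kappa(L+a\kappa I)^{-1}$, (6) gives $\|K\zeta\|_\infty\le3$. Lemma 3 yields

$$G_2\le8\big(\mathcal E(\zeta)-2B\kappa\|\zeta\|^2\big)\le72Bv .$$

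*Step 4: prejudices.* We have shown that $G(p)\le C_0\|p\|_\infty^2v$, where $C_0=144\cdot773^4+72B<6\cdot10^{13}$. By (5), $G(p)=G(\bar p)+G(p-\bar p)$, and $\|p-\bar p\|_\infty\le2$. Hence (2) gives

$$G(p)+c^\top\bar p\le v_c+4C_0v\le(1+4C_0)v_c .$$

Lemma 1 completes the proof. ∎

### F. Proof of Theorem 3

Let $R=\sum_{t\ge0}\|LW^t\|_\infty$. Then $R\ge1$, because $\sum_tLW^t=I$. For an admissible periodic $p$, put

$$q=L\xi=\sum_{t\ge0}LW^tU^{-t-1}p .$$

Then $\|q\|_\infty\le R$ and $\bar q=\bar p$. Moreover, $G(p)=F(\xi)-\frac12\|\Delta\xi\|^2\le F(\xi)$. Regarding each $q^k$ as a constant input and using (2),

$$G(p)+c^\top\bar p\le\frac1N\sum_k\big(G(q^k)+c^\top q^k\big)\le\frac{R^2}N\sum_k\big(G(q^k/R)+|c^\top q^k/R|\big)\le R^2v_c .$$

In general, $R\le(1+\lambda)/(1-\lambda)=2\tau-1$, which proves the first claim.

For a self-confident network, write $W=\lambda(I+P)/2$. If row $i$ of $W$ sums to $\lambda_i\le\lambda$, then $W_{ii}\ge\lambda_i/2$. The absolute sum of row $i$ of $P$ is therefore

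$$\max\Big\{\frac{2\lambda_i}\lambda-1,\ 1+\frac{2\lambda_i-4W_{ii}}\lambda\Big\}\le1 .$$

We use the classical binomial estimate for lazy Markov operators (cf. [12]). Expanding in powers of $P$ and using unimodality of the binomial coefficients,

$$\|(I-P)(I+P)^t\|_\infty\le2\binom t{\lfloor t/2\rfloor}.$$

Since $L=(1-\lambda)I+\lambda(I-P)/2$, the generating function of the central binomial coefficients gives

$$R\le1+\lambda\sum_{t\ge0}\binom t{\lfloor t/2\rfloor}\Big(\frac\lambda2\Big)^t=\sqrt{\frac{1+\lambda}{1-\lambda}} .$$

Thus $R^2\le2\tau-1$. ∎
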